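# On Convex Relaxations of the Fixed-Parameter MPA Problem in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of finding a maximum probability assignment, or MPA, in a probabilistic network becomes easy when this assignment has probability at least a fixed number $p$. We ask whether this known result can be strengthened to exactness of a convex relaxation. For low levels of the Sherali–Adams and Lasserre hierarchies, we prove unconditionally that it cannot. For every fixed rational $0<p<1$, we construct strictly positive networks with $n$ binary variables and in-degree two whose MPA has probability $p$, while the Lasserre bound stays close to 1 up to level $\Omega(n^{1/5}/\log^{3/5}n)$. Conversely, for strictly positive binary networks of bounded in-degree whose MPA has probability at least $p$, level $O(n^{1/3}\log^{2/3}n)$ is exact. In terms of the depth $h$, the worst-case level lies between $\Omega(h/\log h)$ and $O(h)$. For the same networks there nevertheless exists an exact linear program of polynomial size, whose constraints depend only on $p$, the digraph and the set of observed variables.

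## 1 INTRODUCTION

In a probabilistic network, observations are commonly explained by a most likely assignment to the unobserved variables. Finding such an assignment is the MPA problem, which S. Shimony has shown to be NP-hard [1]. H. Bodlaender, F. van den Eijkhof and L. van der Gaag have identified an easy case that places no restriction on the topology [2]. For fixed $p$, a branch-and-bound search finds, in linear time, an assignment whose joint probability with the observations is at least $p$, if there is one.

Many general-purpose methods instead bound the best probability through a relaxation. Examples are mini-bucket elimination [3], dual decomposition with clusters [4], and the hierarchies of H. Sherali and W. Adams [5] and of J. Lasserre [6]. For other easy cases, tractability comes with exactness of these relaxations. M. Wainwright and M. Jordan have shown this for bounded treewidth [7], and H. Lang, D. Sontag and A. Vijayaraghavan for stable Potts models [8]. One might expect the same of a network in which a single assignment carries 99% of the probability.

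The standard lower bounds do not decide the matter. The parity systems of D. Grigoriev [9] need a linear number of levels, but their usual encoding as networks makes every assignment exponentially unlikely. The closest work that we know is by M. Göös et al. [10]. They give formulas that have simple resolution refutations, but whose low-degree Sherali–Adams refutations need huge coefficients. Their argument relies on paths that choose their successors freely. In a probabilistic network, normalisation makes every free choice cost probability, and with $p$ fixed there is little to spend.

In this paper we study strictly positive networks with $n$ binary variables, bounded in-degree and depth $h$, whose MPA has joint probability at least a fixed $p$. We obtain three results.

- The Lasserre hierarchy may need $\Omega(n^{1/5}/\log^{3/5}n)$ levels, and $\Omega(h/\log h)$ levels, to certify any fixed bound below 1. In-degree two suffices for this.
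- It is exact at level $O(\min\{h,\ n^{1/3}\log^{2/3}n\})$.
- For a given digraph and set of observed variables, a single polyhedron of polynomial size solves all these instances. The probabilities enter only through the objective function.

The result of [2] thus does extend to compact linear programs, but the standard hierarchies need size $\exp(n^{\Omega(1)})$ to match them. For maximum constraint satisfaction, in contrast, polynomial-size linear programs are no stronger than constant levels of Sherali–Adams [11].

Section 2 collects notation and tools, and Section 3 defines the relaxations. Section 4 contains the lower bound and Section 5 the positive results. We conclude in Section 6.

## 2 PRELIMINARIES

A *probabilistic network* consists of an acyclic digraph $G$ on binary variables $V_1,\dots,V_n$, numbered topologically, and a distribution for each $V_i$ given its parents $\pi(i)$. The *family* of $V_i$ consists of $V_i$ and its parents. The *depth* is the number of vertices on a longest directed path. We assume throughout that all specified probabilities are strictly positive.

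A set $O$ of variables has been observed. An *assignment* $x$ gives values in $\{0,1\}$ to the other variables. With the observed values substituted, we write
$$\theta_i(x)=-\ln \Pr(x_i\mid x_{\pi(i)}),\qquad f=\sum_i\theta_i,\qquad \omega=\min_x f(x).$$
An MPA is a minimiser of the *cost* $f$. As in [2], its joint probability $e^{-\omega}$ with the observations is called the *MAP*. The indicator of a statement is denoted by square brackets.

We use four known facts. The first is M. Kassabov's theorem that the symmetric groups have bounded-degree expanding Cayley graphs, stated in terms of Kazhdan constants.

**Lemma 2.1** ([12, Theorem 3]) *There are constants $L$ and $0<\kappa<1$ such that every symmetric group has elements $\gamma_1,\dots,\gamma_L$ with the following property. In any orthogonal representation, each vector $v$ orthogonal to the invariant vectors satisfies $\|\gamma_l v-v\|\ge\kappa\|v\|$ for some $l$.*

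The second is a standard tool of the polynomial method; see [13].

**Lemma 2.2** *Let $P$ be a real polynomial of degree at most $e$, where $e\ge1$, and let $m\ge4e^2$. If $|P(j)|\le b$ for $j=1,\dots,m$, then $|P|\le2b$ and $|P'|\le b$ on $[0,m]$.*

**Proof.** Let $N$ be the maximum of $|P|$ on $[0,m]$. Markov's inequality for polynomials gives $|P'|\le2e^2N/m\le N/2$. Each point of $[0,m]$ is within distance 1 of $\{1,\dots,m\}$, so $N\le b+N/2$. □

The third is the Markov–Lukács theorem.

**Lemma 2.3** ([14, Section 1.21]) *A polynomial of degree $e$ in $s$ that is nonnegative on $[0,N]$ is a sum of squares of polynomials of degree at most $e$, each square multiplied by $1$, $s$, $N-s$ or $s(N-s)$.*

The last combines noisy binary search [15] with I. Newman's reduction of randomness [16].

**Lemma 2.4** *Two parties holding different $N$-bit strings can find the first position of difference, with error probability at most $\varepsilon\le 1/3$, using $O(\log(N/\varepsilon))$ bits of communication and $O(\log(N/\varepsilon))$ shared random bits.*

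## 3 DEFINITIONS

We define the two hierarchies by the bounds that they can certify.

**Definition 3.1** *Consider a real function on the assignments of a network.*

*a. It has a* linear certificate of level $D$ *if it is a sum of nonnegative functions, each depending on at most $D$ variables.*

*b. It has a* semidefinite certificate of level $D$ *if it equals, on all assignments, a sum of squares of polynomials of degree at most $D$.*

*The* Sherali–Adams bound $\mathrm{SA}_D$ *is the infimum of $e^{-\beta}$ over all $\beta$ for which $f-\beta$ has a linear certificate of level $D$. The* Lasserre bound $\mathrm{LAS}_D$ *is defined likewise from semidefinite certificates. A bound is* exact *if it equals the MAP.*

The square root of a nonnegative function of $D$ binary variables is a polynomial of degree at most $D$. Hence
$$\mathrm{MAP}\le\mathrm{LAS}_D\le\mathrm{SA}_D .$$
Mini-buckets and clusters of at most $D$ variables yield linear certificates of level $D$, so our lower bound covers them too. For either kind of certificate, sums preserve the level and products add levels.

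For general linear programs, let $\phi(x)$ list the indicators of all value combinations of the unobserved members of each family. Then $f(x)=\langle\theta,\phi(x)\rangle$, where $\theta$ lists the values of the $\theta_i$.

**Definition 3.2** *A* $p$-exact formulation *for $(G,O)$ is a polyhedron $\mathcal P$ of pairs $(u,u')$ such that*

*a. every $\phi(x)$ is the first component of a point of $\mathcal P$;*

*b. the minimum of $\langle\theta,u\rangle$ over $\mathcal P$ equals $\omega$, for all networks on $G$ and all observations for $O$ with MAP at least $p$.*

*Its* size *is its number of variables and constraints.*

## 4 A LOWER BOUND FOR THE HIERARCHIES

Section 4.1 describes a network in which rarely active sources emit packets, $K$ at a time. The observation is more likely if a packet reaches a designated output. This requires an active source, and is never worth the cost. We show that a low-level certificate cannot exclude a single packet sent by a fraction $1/K$ of a source. Section 4.2 prepares this argument and Section 4.3 completes it.

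Hiding one path among others by permutations is an idea used in [10], and evaluation at a fractional cardinality goes back to Grigoriev's knapsack bound [17]. The additional difficulty here is that the source must pay for the randomness that hides the path. We therefore let all $K$ packets share one short route, and obtain sufficient mixing from Lemma 2.1.

### 4.1 A routing construct

Fix a rational $0<p<1$ and a number $0<\eta<1$, and let $D$ be sufficiently large. With $\lambda=1-2^{-L}(2-\sqrt{4-\kappa^2})<1$, we set
$$d=2D+1,\qquad m=16d^2,\qquad R=3d+\left\lceil\frac{14\,d\ln d}{\ln(1/\lambda)}\right\rceil,$$
$$H=RL,\qquad T=2H,\qquad K=\lceil 6T/\eta\rceil,\qquad W=mK .$$
The *slots* $1,\dots,W$ are divided into $m$ blocks of size $K$; slot $a$ lies in block $b(a)$. We take the permutations $\gamma_1,\dots,\gamma_L$ of the slots from Lemma 2.1 and repeat them periodically to obtain $\gamma_1,\dots,\gamma_T$. The *steps* $1,\dots,T$ fall into two *halves*, each consisting of $R$ *rounds* of $L$ consecutive steps.

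For each block $b$, the network has a root $S_{b,0}$ with children $S_{b,1},\dots,S_{b,T}$. These variables form a *source*. For each slot $a$ and $0\le i\le T$, we add a gate $X_{0,a,i}=S_{b(a),i}$. For each step $t$, slot $a$ and $i\in\{0\}\cup\{t+1,\dots,T\}$, we add the gates
$$X'_{t,a,i}=X_{t-1,a,i}\wedge\neg X_{t-1,a,t},\qquad X''_{t,a,i}=X_{t-1,a,i}\wedge X_{t-1,a,t},$$
$$X_{t,a,i}=X'_{t,a,i}\vee X''_{t,\gamma_t^{-1}(a),i}.$$
Index $0$ marks the presence of a packet. Bit $t$ tells the packet whether to move in step $t$, and is then discarded. The output $Z=X_{T,1,0}$ has a child $Y$, and the only observation is $Y=1$.

The digraph has in-degree two, depth $\Theta(D\log D)$, and
$$n=\Theta(WT^2)=\Theta(D^5\log^3D)$$
vertices. With $\delta=n^{-2}$, we specify the probabilities as follows.

- Each root equals 1 with probability $\delta$.
- For $i\ge1$, the variable $S_{b,i}$ equals 1 with probability $\frac12$ if $S_{b,0}=1$, and with probability $\delta$ otherwise.
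- Each gate takes its prescribed value with probability $1-\delta$.
- $\Pr(Y=1\mid Z=1)=1-\delta$ and $\Pr(Y=1\mid Z=0)=p/(1-\delta)^{n-1}$.

For large $D$, all these numbers lie in $[\delta,1-\delta]$.

A set $J$ of blocks and a *route* $r\in\{0,1\}^T$ determine a *regular assignment*. It has $S_{b,i}=[b\in J]\,r_i$, where $r_0=1$, and all its gates take their prescribed values. Let $A_0$ be the union of the blocks in $J$, and let $A_t=\gamma_t^{r_t}(A_{t-1})$. By induction on $t$,
$$X_{t,a,i}=[a\in A_t]\,r_i,\quad X'_{t,a,i}=[a\in A_{t-1}]\,r_i(1-r_t),\quad X''_{t,a,i}=[a\in A_{t-1}]\,r_ir_t. \tag{1}$$

**Lemma 4.1** *The network has the following properties.*

*a. The all-zero assignment is the MPA. It has joint probability $p$ and posterior probability at least $1-1/(pn)$.*

*b. Every regular assignment with $Z=1$ has cost $c_0+c|J|$, for numbers $c_0\le2/n$ and $0<c\le T$ independent of $J$ and $r$.*

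**Proof.** The all-zero assignment has joint probability $p$ by construction. All other assignments together have probability at most $1-(1-\delta)^{n-1}\le1/n$, which proves *a*. For *b*, we have $c_0=-n\ln(1-\delta)$ and $c=\ln(1/\delta)+T\ln2+(T+1)\ln(1-\delta)$. The bounds follow from $\ln n=o(T)$. □

### 4.2 Cutting the routes

We call $[a\in A_t]$ a *site of layer $t$*, and we call $r_i$ and $1-r_i$, for $i\ge1$, *literals*. A *term of order $e$* is a product of at most $e$ sites and at most $2e$ literals. By (1), a monomial of degree at most $D$ in the unobserved variables is, on regular assignments, a term of order $D$. Here a source variable contributes a site of layer 0. The output $Z$ is a site of layer $T$.

We use two expectations, in both of which $r$ is uniform and independent of $A_0$.

- Under $E_j$, for $j=0,\dots,m$, the set $A_0$ is the union of a uniformly chosen set of $j$ blocks.
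- Under $E^*_j$, it is a uniformly chosen set of $jK$ slots. This is defined whenever $jK\in\{0,\dots,W\}$, and in particular for $j=1/K$.

For fixed $r$, a term is either zero or requires $A_0$ to contain certain slots. In falling factorials, this event has probability $(j)_s/(m)_s$ under $E_j$ and $(jK)_{s'}/(W)_{s'}$ under $E_j^*$, where $s$ and $s'$ count the blocks and slots involved. Both expectations of a term are therefore polynomials in $j$. Their degree is at most the number of sites, and they vanish at $j=0$ if there is a site.

A site of layer $t$ *touches* step $t+1$, and a literal of $r_i$ touches step $i$. A term is *late* if it touches no step of the first half. The *gaps* of a term in a half are the maximal runs of consecutive rounds of that half in which it touches no step.

To *cut* a gap with steps $u+1,\dots,v$ means to obtain $A_v$ from $A_u$ by an independent, uniformly random permutation. We write $E^C$ for an expectation in which the gaps in the set $C$ have been cut. The above remarks on polynomials remain valid after cutting.

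**Lemma 4.2** *Let $N$ be a term of order $d$ and let $\mathcal G$ be its set of gaps in one half. For any distribution of $A_0$,*
$$\Big|\sum_{C\subseteq\mathcal G}(-1)^{|C|}E^C[N]\Big|\le\xi,\qquad\text{where }\ \xi=W^d\lambda^{R-3d}.$$

**Proof.** Fix $A_0$ and the route bits outside the gaps, so that the literals become constants. Consider the multilinear polynomials of degree at most $d$ in $W$ binary variables, with the Euclidean norm on their coefficients. Permuting the variables is an orthogonal representation. Averaging over all permutations is the projection $U$ onto the invariant polynomials.

Starting from the polynomial 1 and working backwards from layer $T$, we express the expected product of the sites passed so far as a polynomial in the indicator vector of the current set. A site multiplies this polynomial by a variable, which increases the norm by a factor of at most $\sqrt2$. A step outside the gaps preserves the norm. A cut gap applies $U$. An uncut gap of $\ell$ rounds applies $P^\ell$, where $P$ is an average of $2^L$ permutations that include the identity and each $\gamma_l^{-1}$.

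If $v$ is orthogonal to the invariants, Lemma 2.1 gives $\|v+\gamma_l^{-1}v\|\le\sqrt{4-\kappa^2}\,\|v\|$ for some $l$, and so $\|Pv\|\le\lambda\|v\|$. Since $P$ fixes the invariants and preserves their orthogonal complement, $\|P^\ell-U\|\le\lambda^\ell$.

The alternating sum amounts to applying $P^\ell-U$ at every gap. The gaps contain at least $R-3d$ rounds, so the final polynomial has norm at most $2^{d/2}\lambda^{R-3d}$. It has at most $(W+1)^d$ coefficients. By the Cauchy–Schwarz inequality and $2(W+1)\le W^2$, its absolute value at a binary point is at most $\xi$. □

We first apply this lemma to the second half.

**Lemma 4.3** *Let $N$ be a term of order $d$ that contains $Z$ and a site of layer at most $H$. Then the derivatives of $E_j[N]$ and $E_j^*[N]$ at $j=0$ are at most $\xi$ in absolute value.*

**Proof.** Let $C$ be a nonempty set of gaps in the second half. Directly after the first cut, the current set is a uniform set of $jK$ slots, independent of the past. The expectation of $N$ thus factors into a part before this cut and a part after it. Both parts contain a site, so their product is divisible by $j^2$.

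Consequently, the alternating sum of Lemma 4.2 has the same derivative at 0 as its summand for $C=\emptyset$. The sum has degree at most $d$ and is bounded by $\xi$ at $j=1,\dots,m$. Lemma 2.2 completes the proof. □

Cutting the first half lets us replace any monomial by a combination of late terms.

**Lemma 4.4** *For each monomial $M$ of degree at most $D$ there is an expression*
$$\overline M_j=\sum_s w_s\,\varphi_s(j)\,N_s ,\qquad \sum_s|w_s|\le2^{3D+1},$$
*in which the $N_s$ are late terms of order $D$, and the $\varphi_s$ are polynomials of degree at most $D$ with values in $[0,1]$ at $j=0,\dots,m$. It has the following properties.*

*a. If $N$ is late and $MN$ has order $d$, then $|E_j[MN]-E_j^*[\overline M_jN]|\le\xi$ for $j=1,\dots,m$.*

*b. If $M$ is late, then $\overline M_j=M$.*

*c. If $M$ is not late, then it contains a site of layer below $H$. Moreover, for each $s$, either $\varphi_s(0)=0$ or $N_s$ contains a site of layer $H$.*

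**Proof.** In the first half, $M$ and $MN$ have the same gaps, and there are at most $3D+1$ of them. Let $C$ be a nonempty set of these gaps. Write $M=M_1M_2M_3$, where $M_3$ consists of the late factors, and $M_1$ and $M_2$ consist of the other factors before and after the last cut, respectively. Put $\varphi_C(j)=E_j^C[M_1]$.

Fix the values $\rho$ of the route bits after the last cut, up to step $H$. Each site of $M_2$ can then be rewritten as a site of layer $H$. This turns $M_2$ into an expression $M_2^\rho$ that is either zero or a product of such sites. Given $\rho$ and everything before the last cut, $A_H$ is a uniform set of $jK$ slots, independent of the later route bits. Hence
$$E_j^C[MN]=\varphi_C(j)\operatorname*{avg}_\rho E_j^*[M_2^\rho M_3N].$$
We define
$$\overline M_j=\sum_{C\ne\emptyset}(-1)^{|C|+1}\varphi_C(j)\operatorname*{avg}_\rho M_2^\rho M_3 ,$$
omitting summands that are zero. Property *a* now follows from Lemma 4.2.

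A late monomial has the entire first half as its only gap there, which gives *b*. By (1), each literal of a monomial comes with a site whose layer is smaller than the literal's index. A monomial that is not late therefore has a site of layer below $H$. This site belongs to $M_1$ or to $M_2$, which gives *c*. □

Taking $M=1$, we find for each late term $N$ of order $d$ that
$$|E_j[N]-E_j^*[N]|\le\xi\qquad(j=1,\dots,m). \tag{2}$$

### 4.3 The lower bound

**Proposition 4.5** *Fix a rational $0<p<1$ and a number $0<\eta<1$. For every sufficiently large $D$, there is a strictly positive network with $n=\Theta(D^5\log^3D)$ binary variables, in-degree two, depth $h=\Theta(D\log D)$ and one observed variable, such that*
$$\mathrm{MAP}=p\qquad\text{and}\qquad \mathrm{SA}_D\ge\mathrm{LAS}_D\ge1-\eta .$$
*In particular, $D=\Omega(n^{1/5}/\log^{3/5}n)$ and $D=\Omega(h/\log h)$.*

**Proof.** We take the network of Section 4.1. Since $e^{-\eta}\ge1-\eta$, it suffices to exclude an identity $f-\beta=\|g\|^2$ with $\beta>\eta$, where $g=\sum_M g_MM$ is a vector of multilinear polynomials of degree at most $D$. Suppose that such an identity holds.

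*Size of the errors.* On all assignments, $\|g\|^2\le f\le2n\ln n\le n^2$. Möbius inversion gives $\|g_M\|\le2^Dn$, and there are at most $n^D$ monomials. Put
$$\varepsilon=\xi\cdot\Big(2^{3D+1}\sum_M\|g_M\|\Big)^2 .$$
For large $D$ we have $W\le n\le d^6$. By the choice of $R$,
$$m\varepsilon\le4mn^2(16n)^{2D}\,W^d\lambda^{R-3d}\le d^{13d}\cdot d^{-14d}=d^{-d}. \tag{3}$$

*Two polynomials.* Let $\overline g_j=\sum_M g_M\overline M_j$, and define
$$\Phi(j)=E_j\big[Z\|g\|^2\big],\qquad \Psi(j)=E_j^*\big[Z\|\overline g_j\|^2\big],\qquad Q=\Phi-\Psi .$$
These polynomials have degree at most $2d$ and vanish at 0. We have $\Psi(j)\ge0$ whenever $E_j^*$ is defined, and so in particular at $j=1/K$.

For each route, $Z=1$ holds precisely when one particular block belongs to $J$. Lemma 4.1 therefore gives
$$\Phi(j)=\frac jm\,(c_0+cj-\beta) \tag{4}$$
for $j=0,\dots,m$, and hence as an identity of polynomials.

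*The values of $Q$.* Let $j\in\{1,\dots,m\}$. By Lemma 4.4.*a*, the number $E_j[Z\langle g,\overline g_j\rangle]$ is within $\varepsilon$ of $\Psi(j)$. By (2), so is $E_j[Z\|\overline g_j\|^2]$. Expanding $E_j[Z\|g-\overline g_j\|^2]\ge0$ thus gives $Q(j)\ge-3\varepsilon$. From $\Psi(j)\ge0$ and $\beta>c_0$, we obtain
$$-3\varepsilon\le Q(j)\le cj^2/m . \tag{5}$$

*The derivative of $Q$.* We have
$$Q(j)=\sum_{M,M'}\langle g_M,g_{M'}\rangle\Big(E_j[ZMM']-E_j^*\big[Z\,\overline M_j\,\overline{M'}_j\big]\Big).$$
If $M$ and $M'$ are both late, then (2) and Lemma 2.2 bound the derivative of the bracket at 0 by $\xi$.

Otherwise, Lemma 4.3 bounds the derivative of the first expectation by $\xi$. The second expectation is a combination, of total absolute weight at most $4^{3D+1}$, of polynomials $\varphi(j)\tilde\varphi(j)E_j^*[ZN\tilde N]$ whose last factor vanishes at 0. By Lemma 4.4.*c*, either $\varphi(0)\tilde\varphi(0)=0$ or Lemma 4.3 applies to this last factor. Each of these polynomials thus has derivative at most $\xi$ in absolute value at 0. Summing over $M$ and $M'$ gives $|Q'(0)|\le2\varepsilon$.

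*Extrapolation.* Write $Q(j)=Q'(0)j+j^2Q_1(j)$, where $Q_1$ is a polynomial. By (5), $|Q_1(j)|\le c/m+5\varepsilon$ for $j=1,\dots,m$. Since $m=4(2d)^2$, Lemma 2.2 gives $|Q_1(1/K)|\le2c/m+10\varepsilon$. As $\Psi(1/K)\ge0$, it follows that
$$\Phi(1/K)\ge Q(1/K)\ge-\frac{2\varepsilon}K-\frac{2c/m+10\varepsilon}{K^2}.$$
We substitute (4), multiply by $mK$, and use (3):
$$\beta\le c_0+\frac{3c}K+12m\varepsilon\le\frac2n+\frac\eta2+12d^{-d}<\eta .$$
This contradicts $\beta>\eta$. □

For $p\ge\frac12$, the observation can be omitted. The MAP then still equals $p$, and substituting $Y=1$ in a certificate yields a certificate for the observed network.

## 5 EXACT RELAXATIONS FOR FIXED $p$

In this section we fix $0<p<1$ and a bound $k$ on the in-degree. Implied constants may depend on both. We first reduce exactness to a single family of inequalities, and then certify these in three ways.

### 5.1 First deviations

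Let $a$ be a *prefix*, that is, a list of values for $V_1,\dots,V_t$ consistent with the observations. For $u\le t$, let $z_u=[x_u\ne a_u]$, with $z_u=0$ if $V_u$ is observed. Put
$$F_u=z_u\prod_{w\in\pi(u)}(1-z_w),\qquad F=\sum_{u\le t}F_u,\qquad \Delta_{a,v}=2F-z_v\quad(v\le t).$$
Thus $F$ counts the variables that deviate from $a$ although their parents do not. The earliest deviation is of this kind, so $\Delta_{a,v}\ge0$.

**Lemma 5.1** *If the MAP is at least $p$, then $f-\omega$ is a sum of functions of the forms $\chi$ and $\chi\cdot\Delta_{a,v}$, where each $\chi$ is nonnegative and depends on $O(1)$ variables.*

**Proof.** We adapt the search tree of [2] and its count of branching nodes. Let $\tau=\min\{p^2,\frac12\}$ and start from the empty prefix. A prefix is a leaf if it has length $n$ or probability below $p$. Otherwise, if the next variable is observed, we append its observed value. If it is unobserved, we append each value that has conditional probability at least $\tau$.

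At a branching node both values have probability at most $1-\tau$, so a path contains at most $1+\ln p/\ln(1-\tau)$ such nodes. For a leaf $a$, let $I_a$ indicate that $x$ agrees with $a$ at the branching variables of its path. Then $\sum_aI_a=1$, and it suffices to decompose each $I_a(f-\omega)$.

A leaf $a$ of length $t$ has $\sum_{i\le t}\theta_i(a)\ge\omega$. Choose numbers $0\le\mu_i\le\theta_i(a)$ with sum $\omega$, and let $e_i$ indicate that $x$ agrees with $a$ on the family of $V_i$. Then
$$f-\omega=\sum_{i>t}\theta_i+\sum_{i\le t}(\theta_i-\mu_ie_i-2\omega F_i)+\sum_{i\le t}\mu_i(2F-1+e_i).$$

Each summand of the second sum is nonnegative when $I_a=1$. Indeed, $e_i$ and $F_i$ are never both 1. If $e_i=1$, then $\theta_i\ge\mu_i$. If $F_i=1$, then $x_i$ is a value that the tree rejected, and so $\theta_i>2\ln(1/p)\ge2\omega$.

For the third sum, let $\chi_v$ indicate that $V_v$ is the first deviating member of the family of $V_i$. Then $2F-1+e_i=2e_iF+\sum_v\chi_v\Delta_{a,v}$, which has the required form. □

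### 5.2 Levels that suffice

The *walk* from a vertex $u$ with $z_u=1$ repeatedly reads the parents of its current vertex and moves to the first one that deviates. It stops at a vertex $w$ with $F_w=1$. The second bound below balances a short walk against a count of earlier deviations, in the manner of the local search algorithms of D. Aldous [18] and S. Aaronson [19].

**Proposition 5.2** *For strictly positive binary networks with in-degree at most $k$, depth $h$ and MAP at least $p$,*

*a. $\mathrm{SA}_D$ is exact for some $D=O(h)$;*

*b. $\mathrm{LAS}_D$ is exact for some $D=O(n^{1/3}\log^{2/3}n)$.*

**Proof.** By Lemma 5.1, it suffices to certify $\Delta_{a,v}$.

*a.* The walk from $v$ reads at most $kh+1$ variables, and the indicators $\chi$ of its possible courses sum to $z_v$. For a course that stops at $w$, we have $\chi\Delta_{a,v}=\chi(2F-F_w)$, which has a linear certificate of level $O(h)$. The remainder is $2(1-z_v)F$.

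*b.* We may assume that $n$ is large. Let $q=\lceil n^{1/3}\ln^{2/3}n\rceil$, and write $g\preceq g'$ if $g'-g$ has a semidefinite certificate of level $O(q)$.

Let $P(s)$ be the Chebyshev polynomial of degree $e$, evaluated at $1+2(q-s)/n$. Then $|P|\le1$ on $[q,n]$. On $[0,1]$ we have $P\ge\frac12(1+\sqrt{q/n})^e\ge2n$, for a suitable $e=O(\sqrt{n/q}\,\log n)=O(q)$. The polynomial
$$\Lambda(s)=\int_0^sP^2\Big/\int_0^nP^2$$
is nondecreasing, with $\Lambda(0)=0$, $\Lambda(n)=1$ and $\Lambda(q)\ge1-\frac1{4n}$. Its increment $\nu(s)=\Lambda(s+1)-\Lambda(s)$ is nonnegative, and is at most $\frac1{4n}$ on $[q,n-1]$. With $\sigma=\sum_uz_u$ and $\sigma_u=\sum_{w<u}z_w$, telescoping gives
$$\Lambda(\sigma)=\sum_uz_u\,\nu(\sigma_u).$$

Split $z_u=z_u'+z_u''$, where $z_u''$ indicates that the walk from $u$ makes at least $q$ moves. Both parts are sums of indicators on $O(q)$ variables. As in *a*, we have $z_u'\preceq z_u'F$.

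By Lemma 2.3, a polynomial of degree $O(q)$ that is nonnegative on $[0,N]$ has a certificate of level $O(q)$ when evaluated at a sum of at most $N$ of the $z_w$. Each course of $q$ moves from $u$ fixes $q$ summands of $\sigma_u$ at 1. Applying the preceding observation to the remaining summands, we obtain
$$z_u''\,\nu(\sigma_u)\preceq\tfrac1{4n},\qquad \tfrac34z_v''\preceq z_v''\Lambda(\sigma).$$
The same observation gives $0\preceq\nu(\sigma_u)$ and $\Lambda(\sigma)\preceq1$. Therefore
$$\Lambda(\sigma)\preceq F\sum_uz_u'\,\nu(\sigma_u)+\tfrac14\preceq F\Lambda(\sigma)+\tfrac14\preceq F+\tfrac14 .$$
Multiplying by $z_v''$ yields $z_v''\preceq2z_v''F$. Together with $z_v'\preceq2z_v'F$, this gives $z_v\preceq2z_vF\preceq2F$. □

### 5.3 A linear program of polynomial size

A general linear program can refer to fingerprints of long stretches of an assignment. We exploit this through the connection between linear programs and communication found by M. Yannakakis [20].

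Fix $G$, $O$ and a prefix length $t$. A function of $(a,x)$ is *compact* if it equals $\sum_s\alpha_s(a)\psi_s(x)$, with $n^{O(1)}$ summands, $\alpha_s\ge0$ and $\psi_s\in\{0,1\}$. We now write $g\preceq g'$ if $g'-g$ is compact. Compactness is preserved by sums and averages of polynomially many functions, and by products of boundedly many.

Suppose that one party holds $a$ and another holds $x$. We call a deterministic protocol between them *short* if it exchanges $O(\log n)$ bits. The inputs that produce a given transcript form a product set, so every nonnegative function of the transcript of a short protocol is compact. We will use the following rule.

(∗) Let $g_1,g_2,\dots$ be polynomially many compact indicators. Suppose that a short protocol computes an indicator $g$ and, whenever $g=1$, names an $i$ with $g_i=1$. Then $g\preceq\sum_ig_i$.

To see this, multiply the indicator of each transcript by the sum of the $g_i$ that it does not name, and add the results.

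**Lemma 5.3** *For each $v\le t$, the function $\Delta_{a,v}(x)$ is compact.*

**Proof.** We may assume that $n$ is large. Let $b=\lceil\sqrt{\log_2n}\rceil$ and $s=\lceil\log_bn\rceil$, and let $q$ be a prime between $16bs$ and $32bs$. Then $b\log q$ and $s\log q$ are both $O(\log n)$.

Place the positions $1,\dots,t$, in order, at the leaves of a complete $b$-ary tree of height $s$. Given $y\in\mathbb F_q^s$, each party computes a *fingerprint* at every node. At a leaf, this is the party's bit, or 0 if the leaf is unused or observed. At a node of height $i$ whose children have fingerprints $c_1,\dots,c_b$, it is $\sum_lc_ly_i^{l-1}$. A node *differs* if its two fingerprints are unequal. A differing inner node has a differing child.

A *run* chooses $y$ uniformly and descends from the root. At each inner node, it calls the protocol of Lemma 2.4 on the lists of the children's fingerprints, with fresh random bits and error at most $1/(16s)$. It moves to the child indicated, or to the first child if none is. Each call uses $O(\log\log n)$ bits of communication and randomness. The random choices $\rho$ of a run thus range over polynomially many values, and for fixed $\rho$ the run is a short protocol. Let $u_\rho$ be its final leaf, and define
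$$\mathrm{miss}_w(\rho)=z_w\cdot[\,u_\rho>w\text{ or }u_\rho\text{ does not differ}\,].$$
We claim that, for each $w$,
$$\operatorname*{avg}_\rho\ \mathrm{miss}_w(\rho)\preceq\tfrac18 . \tag{6}$$

Let $g_i$ indicate that the node at height $i$ above $w$ has a differing child but does not itself differ. Let $g_i'$ indicate that the $i$th call has unequal lists and does not lead to the first differing child. For fixed $\rho$, each of these indicators is computed by a short protocol, which exchanges the one pair of lists concerned.

If $\mathrm{miss}_w(\rho)=1$, the parties exchange the fingerprints on the paths to $w$ and to $u_\rho$. There are three cases.

- Some node above $w$ does not differ. The lowest such node gives an $i$ with $g_i=1$.
- All nodes above $w$ differ, but some node on the path to $u_\rho$ does not. The call that chose the highest such node has $g_i'=1$.
- All nodes on both paths differ. Then $u_\rho>w$, and the call at the node where the paths separate has $g_i'=1$.

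By (∗), we have $\mathrm{miss}_w(\rho)\preceq\sum_i(g_i+g_i')$.

With $y_1,\dots,y_{i-1}$ fixed, the average of $g_i$ over $y_i$ is at most $(b-1)/q\le1/(16s)$, and it is determined by one pair of lists. With $y$ and the random bits of the earlier calls fixed, the average of $g_i'$ is at most $1/(16s)$, and it is determined by the earlier transcript and one pair of lists. In both cases, $1/(16s)$ minus the average is a nonnegative function of a short transcript, and hence compact. Averaging over the fixed choices and summing over $i$ proves (6).

Now let $\mathrm{wit}_w(\rho)$ indicate that $u_\rho$ differs and that $w$ is its first deviating parent in $G$. Then $\sum_w\mathrm{wit}_w(\rho)\preceq1$. For any two runs $\rho$ and $\rho'$, rule (∗) gives
$$z_v\preceq F+\mathrm{miss}_v(\rho)+\mathrm{miss}_v(\rho')+\sum_w\big(\mathrm{wit}_w(\rho)\,\mathrm{miss}_w(\rho')+\mathrm{wit}_w(\rho')\,\mathrm{miss}_w(\rho)\big).$$
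Indeed, suppose that $z_v=1$. A run whose final leaf does not differ misses $v$. A differing final leaf without a deviating parent contributes to $F$. In the remaining case, assume by symmetry that $u_\rho\le u_{\rho'}$. The first deviating parent $w$ of $u_\rho$ then precedes $u_{\rho'}$, so $\rho'$ misses $w$.

Averaging over independent $\rho$ and $\rho'$ and using (6), we find $z_v\preceq F+\frac12$. Multiplying by $2z_v$ gives $z_v\preceq2z_vF\preceq2F$. □

**Proposition 5.4** *For fixed $p$ and $k$, every acyclic digraph $G$ on $n$ binary variables with in-degree at most $k$, together with any set $O$ of observed variables, has a $p$-exact formulation of size $n^{O(1)}$.*

**Proof.** Collect the constant 1 and the functions $\psi_s$ from Lemma 5.3, for all $t$ and $v$. Multiply each by the indicator of every value combination of $O(1)$ variables, with the constant taken from Lemma 5.1. This gives a vector $\psi(x)$ of polynomially many indicators, independent of the probabilities and of the observed values.

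Let $\mathcal P$ consist of the points $(u,u')$ with $u'\ge0$ in the affine hull of all $(\phi(x),\psi(x))$. This polyhedron has polynomial size and contains each $(\phi(x),\psi(x))$.

If the MAP is at least $p$, Lemmas 5.1 and 5.3 provide a vector $\alpha\ge0$ with $\langle\theta,\phi(x)\rangle-\omega=\langle\alpha,\psi(x)\rangle$ for all $x$. This identity extends to the affine hull, so $\langle\theta,u\rangle\ge\omega$ on $\mathcal P$. An MPA attains equality. □

## 6 CONCLUSIONS

We have determined how far the fixed-parameter result of [2] carries over to convex relaxations, for strictly positive binary networks of bounded in-degree. It does not carry over to any constant level of the Sherali–Adams or Lasserre hierarchy, even with in-degree two and an MPA whose posterior probability tends to 1. The worst-case level equals the depth of the network up to a logarithmic factor. The result does carry over to general linear programs of polynomial size.

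Two questions remain. In terms of $n$, our exponents $1/5$ and $1/3$ for the Lasserre level do not meet. Further, Proposition 5.4 asserts existence only, with an exponent that depends on $p$ and $k$. We do not know whether a formulation of size polynomial in both $n$ and $1/p$ can be constructed efficiently.
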